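\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Minimum-Rotation Source Seeking for Mobile Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a unicycle robot with one noisy scalar sensor must turn to reach a point where the field gradient is at most $\eps$. The field is smooth and has a single stationary point at bounded distance, and commanded motions are executed exactly. For a forward-driving robot with the sensor mounted straight ahead of its center, we show that the least worst-case total rotation of a deterministic strategy is $\pi\log_\Phi\log(1/\eps)+O(1)$, where $\Phi$ is the golden ratio. The bound is attained by partial scans and straight moves. For a general offset, $\pi$ is replaced by twice the angle between the sensor arm and the wheel axle. A sensor offset along the axle therefore needs only bounded rotation, as does a robot that can reverse, whereas a forward-driving robot with a centered sensor needs rotation of order $\log(1/\eps)$. Randomization changes none of these orders. With bounded speeds and instantaneous measurements, the same laws give the minimum search time.
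\end{abstract}

\section{Introduction}\label{sec:introduction}

A robot that searches for the source of a signal with a single scalar sensor learns about the field only by moving that sensor. A wheeled robot cannot move sideways, so much of this exploration is done by turning. Turning takes time and energy without bringing the robot any closer to the source. It is therefore natural to ask how much turning the task requires, and how the answer depends on the way the robot is built.

Most results on nonholonomic source seeking analyze a particular feedback law. Extremum-seeking designs tune the forward or the angular velocity and converge to a neighborhood of the source \cite{zhang,cochran}. Later designs achieve exponential convergence for a unicycle \cite{yilmaz2,palanikumar}, practical prescribed-time convergence with growing inputs \cite{todorovski}, and prescribed-time convergence with bounded velocities for a point mass \cite{yilmaz1}. A side-mounted sensor is used in \cite{wangtorque} for radially symmetric fields. These works give achievable rates under structural conditions on the field. They do not identify the best rate that the vehicle permits.

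Our starting point is the work of Wang and Sitaldin \cite{source}, who save rotation by stopping each circular scan as soon as it certifies a descent direction. Their guarantee allows $O(\eps^{-2})$ scans, and hence $O(\eps^{-2})$ total rotation, and it requires the tolerance $\eps$ to be at least of the order of the squared sensor offset. We also build on gradient-flow trapping, introduced by Bubeck and Mikulincer \cite{bubeck}, in the form given by Hollender and Zampetakis \cite{hollender} and extended to many parallel barriers in \cite{zhou}. That literature counts queries and rounds of queries. A robot that drove along the barriers of \cite{hollender} would turn through $O(\log(1/\eps))$ radians. Hiding a minimizer at the end of a narrow valley is a standard device for query lower bounds \cite{vavasis,bubeck}. Search on a line with a charge for each turn is studied in \cite{demaine}. Squaring the resolution after each costly overshoot is the idea behind the doubly logarithmic pricing strategy of Kleinberg and Leighton \cite{kleinberg}, which is a one-dimensional relative of our schedule.

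In this paper, we minimize the rotation of the \textit{whole mission} over all strategies. We use the field and noise model of \cite{source}, with exact motion and a source at bounded distance. Let $\kappa\in[0,\pi]$ be twice the angle between the sensor arm and the wheel axle, so that $\kappa=\pi$ for the robot of \cite{source}, and let $\Phi=(1+\sqrt5)/2$. There are three contributions: (i) for a forward-driving robot with an offset sensor, we construct a strategy of partial scans and straight moves with total rotation at most $\kappa\log_\Phi\log(1/\eps)+O(1)$ and bounded travel; (ii) we prove that no deterministic strategy improves on this rotation by more than an additive constant in the worst case, even with continuous noiseless sensing; and (iii) we find the optimal order for centered sensors, for robots that can reverse, and for randomized strategies. Table~\ref{tab:summary} lists the results. We are not aware of earlier matching bounds on the total rotation of a source-seeking robot.

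\begin{table}[t]
\caption{Least worst-case rotation of deterministic strategies under Assumptions~\ref{ass:field} and~\ref{ass:noise}. Randomized strategies have the same orders.}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\hline
Driving & Sensor & Total rotation\\
\hline
forward only & at the center & of order $\log(1/\eps)$\\
forward only & off the axle & $\kappa\log_\Phi\log(1/\eps)+O(1)$\\
forward only & offset along the axle & $O(1)$\\
both ways & anywhere & $O(1)$\\
\hline
\end{tabular}
\end{table}

\section{Source Seeking with a Rotation Budget}\label{sec:problem}

\subsection{Robot, Field, and Measurements}

Let $\varphi(\theta)=[\cos\theta~\sin\theta]^\top$. The robot has center $p\in\R^2$, heading $\theta$, and sensor position $p^{\rm s}$, with
\begin{equation}
\dot p=v\varphi(\theta),\quad \dot\theta=\omega,\quad p^{\rm s}=p+\rho\varphi(\theta+\psi).
\label{eq:model}
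\end{equation}
Here $\rho\ge0$ is the offset and $\psi$ is the mounting angle. By symmetry we take $\psi\in[0,\pi]$, so that
\begin{equation}
\kappa=|\pi-2\psi|.
\end{equation}
We call $\varphi(\theta+\psi)$ the \textit{arm direction}. The inputs are measurable, with $|v|\le\bar v$ and $|\omega|\le\bar\omega$. The robot is \textit{forward-driving} if it is restricted to $v\ge0$. Its rotation on a time interval is $\Theta[t_0,t_1]=\int_{t_0}^{t_1}|\omega|\,dt$. When $\rho>0$, we choose the unit of length so that $\rho=1$.

The following assumptions are those of \cite{source}, together with a bound $D$ on the distance from the initial position $p_0$ to the source.

\begin{assumption}\label{ass:field}
The field $F\in C^3(\R^2)$ has exactly one stationary point $p^\star$, which is its global minimizer, and $\{F\le F(p_0)\}$ is compact. For given positive constants, $\|\nabla F\|\le G$, $\|\nabla^2F\|\le L$, $\|D^3F\|\le M_3$, $F(p_0)-F(p^\star)\le\Delta_0$, and $\|p^\star-p_0\|\le D$.
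\end{assumption}

\begin{assumption}\label{ass:noise}
A measurement returns $F(p^{\rm s})+\xi$, where $\xi$ is, conditionally on the past, zero-mean and sub-Gaussian with known variance proxy $\sigma^2$. In particular, $\xi\equiv0$ is allowed. Measurements take no time and may be repeated. Commanded motions are executed exactly, so the robot knows its pose relative to its initial pose.
\end{assumption}

A \textit{strategy} chooses the inputs, the measurement times, and the stopping time causally from the measurements. It is \textit{randomized} if it may also use a random seed, and \textit{deterministic} otherwise. Fix $\delta\in(0,1/2]$.

\textit{Problem Statement:} A strategy \textit{meets a budget} if, for every field and noise allowed by Assumptions~\ref{ass:field} and~\ref{ass:noise}, with probability at least $1-\delta$ it stops within that budget at a point with $\|\nabla F(p)\|\le\eps$. Find $\Theta^\star(\eps)$ and $T^\star(\eps)$, the infima of the rotation budgets and of the time budgets that deterministic strategies can meet.

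All asymptotic statements refer to $\eps\to0$. Constants, denoted by $C$ or hidden in $O(\cdot)$, may depend on the robot, on $\delta$, and on the constants in the two assumptions. We write $B(c,r)$ for a closed disk.

\subsection{The Cost of Returning to a Missed Point}

For a point $z$, let $R_z(t)=\|z-p(t)\|$ be its range. Let its bearing $\beta_z(t)\in[0,\pi]$ be the angle between $\varphi(\theta(t))$ and $z-p(t)$. Then
\begin{equation}
\dot R_z=-v\cos\beta_z,
\label{eq:range}
\end{equation}
and an offset sensor can be at $z$ only if $(R_z,\beta_z)=(1,\psi)$. If $\kappa>0$, forward motion pushes the sensing circle across the points near the sensor in one direction only. The next lemma gives the price of undoing this.

\begin{lemma}[Necessary rotation]\label{lem:turn}
Consider a forward motion on $[t_0,t_1]$ with rotation $\Theta$. Write $R_i=R_z(t_i)>0$ and $\beta_i=\beta_z(t_i)$. Suppose that $\cos\beta_0$ and $\cos\beta_1$ have the same sign $\varsigma\in\{1,-1\}$.

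(a) If $\varsigma(R_1-R_0)>0$, then $\Theta\ge|\pi-\beta_0-\beta_1|$.

(b) If $R_0,R_1\in[1-a,1+a]$ with $0<a\le1/4$, then $\Theta\ge|\beta_1-\beta_0|-C\sqrt a$.
\end{lemma}

\begin{proof}
Reversing both time and the heading gives a forward motion with the same rotation. It exchanges the endpoints and replaces $\beta_z$ by $\pi-\beta_z$. We may therefore assume $\varsigma=1$.

For $t\le t_1$ with $R_z(t)>0$, we have
\begin{equation}
\beta_z(t)\le\beta_1+\Theta[t,t_1].
\label{eq:cone}
\end{equation}
Indeed, the headings on $[t,t_1]$ and the direction of $z-p(t_1)$ lie in an arc of length at most $\beta_1+\Theta[t,t_1]$. If this is less than $\pi$, the arc spans a convex cone, which contains both $\varphi(\theta(t))$ and $z-p(t)=z-p(t_1)+\int_t^{t_1}v\varphi(\theta)$. Otherwise \eqref{eq:cone} is trivial.

Let $X$ and $Y$ be the components of $z-p$ along and across the heading. Then $\dot Y=-\omega X$ and $\frac{d}{dt}R_z^2=-2vX$. Fix $\bar R>R_0$ and set $\vartheta=\arcsin(|Y|/\bar R)$. We have $\vartheta(t_0)\le\beta_0$, and, as long as $R_z<\bar R$,
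\begin{equation*}
|\dot\vartheta|\le\frac{|\omega||X|}{\sqrt{\bar R^2-Y^2}}\le|\omega|.
\end{equation*}
Suppose that $R_z$ first reaches $\bar R$ at a time $t\le t_1$. Then $X(t)\le0$, so $\vartheta(t)=\pi-\beta_z(t)$. With \eqref{eq:cone},
\begin{equation}
\Theta\ge(\pi-\beta_z(t)-\beta_0)+(\beta_z(t)-\beta_1).
\label{eq:twolegs}
\end{equation}
The choice $\bar R=R_1$ proves (a).

For (b), \eqref{eq:cone} gives $\Theta\ge\beta_0-\beta_1$. Take $\bar R=1+2a$. If $R_z$ reaches $\bar R$, then \eqref{eq:twolegs} gives $\Theta\ge\pi-\beta_0-\beta_1\ge\beta_1-\beta_0$. Otherwise $\Theta\ge\vartheta(t_1)-\beta_0\ge\beta_1-\beta_0-C\sqrt a$, because $\arcsin$ is H\"older continuous with exponent $1/2$.
\end{proof}

With $\beta_0=\beta_1=\psi$, part (a) says that a point missed by an arbitrarily small margin costs rotation $\kappa$ to recover. Almost the same amount is enough, and it also provides a new direction of approach.

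\begin{lemma}[Return maneuver]\label{lem:return}
Let $\rho=1$, $0<m\le1/4$, and $0<d\le m^2/C$. Suppose that the sensor is within distance $d$ of a point $c$, and let $|R'-1|\le d$. With rotation at most $\kappa+Cm$ and forward travel at most $Cm$, the robot can reach a pose in which its arm points at $c$ and $R_c=R'$. The direction of $c-p$ turns by an angle in $[m,3m]$.
\end{lemma}

\begin{proof}
Initially $c$ has range $R=1+O(d)$ and signed bearing $\psi+O(d)$. Rotate in place until the signed bearing is $\pi/2-m$. Since $R\cos m<R'$, the robot can drive straight past $c$ until the range has grown back to $R'$. The bearing is then $\pi/2+m'$, where $R'\cos m'=R\cos m$, so $m'=m+O(d/m)\in[0,2m]$. Rotate in place until the signed bearing is $\psi$. The two rotations total at most $\kappa+m+m'+O(d)$. The move has length $R\sin m+R'\sin m'$ and turns $c-p$ by $m+m'$.
\end{proof}

\section{Trapping from Partial Scans}\label{sec:traps}

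\subsection{Traps and Combs}

We use a scanned arc as a barrier that confines the search. Following \cite{bubeck,hollender}, call $(Q,c)$ a \textit{$\lambda$-trap} with \textit{pivot} $c$ if $Q$ is a bounded connected open set, $c\in Q$, and
\begin{equation}
F(z)>F(c)-\lambda\|z-c\|\quad\text{for all }z\in\partial Q.
\label{eq:trap}
\end{equation}
The minimum of $F+\lambda\|\cdot-c\|$ over $\overline Q$ is then attained in $Q$. Hence $Q$ contains a point with $\|\nabla F\|\le\lambda$.

A \textit{comb} for $Q$ with pitch $w$, unit normal $n$, and tilt $\eta$ is a sequence of $C^1$ functions $g_0,\dots,g_N$, defined on a disk containing $\overline Q$, that satisfy on this disk
\begin{equation}
\begin{gathered}
\|\nabla g_j\|=1,\qquad \|\nabla g_j-n\|\le\eta,\\
w/2\le g_j-g_{j+1}\le2w,\qquad g_1\ge0>g_{N-1}.
\end{gathered}
\label{eq:comb}
\end{equation}
Its \textit{teeth} are the sets $\Gamma_j=\{z\in\overline Q:g_j(z)=0\}$. The next lemma adapts the update of \cite{hollender,zhou} to curved barriers and inexact values.

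\begin{lemma}[Trap refinement]\label{lem:refine}
Let $(Q,c)$ be a $\lambda$-trap, and let $|\hat F-F|\le\tau$ at $c$ and on the teeth of a comb, where $\tau>0$. From $\hat F$ one can construct a $(\lambda+8\tau/w)$-trap $(Q',c')$ with $Q'\subset Q$ such that, for all $z,z'\in\overline{Q'}$,
\begin{equation}
|n^\top(z-z')|\le6w+\eta\|z-z'\|.
\label{eq:slab}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ consist of $c$ and all points $z$ on the teeth with $\hat F(z)\le\hat F(c)-\lambda\|z-c\|-2\tau$. Choose $c'\in Z$ with $\hat F(c')\le\inf_Z\hat F+\tau$. Then $F(c')\le F(c)-\lambda\|c'-c\|$. It follows that $c'\in Q$ and that, for every $z$,
\begin{equation}
F(c)-\lambda\|z-c\|\ge F(c')-\lambda\|z-c'\|.
\label{eq:pivot}
\end{equation}
Thus \eqref{eq:trap} holds on $\partial Q$ with pivot $c'$. Every $z$ on a tooth satisfies
\begin{equation}
F(z)>F(c')-\lambda\|z-c'\|-4\tau.
\label{eq:tooth}
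\end{equation}
This follows from the choice of $c'$ if $z\in Z$, and from \eqref{eq:pivot} if $z\notin Z$.

Choose $i$ with $g_{i+1}(c')\ge0>g_{i+2}(c')$. Let $Q'$ be the component of $\{z\in Q:g_i(z)>0>g_{i+3}(z)\}$ that contains $c'$. A boundary point of $Q'$ lies on $\partial Q$ or on $\Gamma_i\cup\Gamma_{i+3}$. In the second case it is at least $w/2$ away from $c'$, so \eqref{eq:tooth} gives \eqref{eq:trap} with slope $\lambda+8\tau/w$. Finally, $0\le g_i\le6w$ on $\overline{Q'}$, which gives \eqref{eq:slab}.
\end{proof}

Two crossing combs control the diameter. Suppose that $z,z'$ satisfy \eqref{eq:slab} for two combs with pitches at most $w$. Suppose also that their normals make an angle in $[m/2,\pi/2]$, up to sign, and that their tilts sum to at most $m/8$. Then $\|z-z'\|\sin(m/2)\le12w+m\|z-z'\|/8$, so
\begin{equation}
\|z-z'\|\le96w/m.
\label{eq:cross}
\end{equation}

If $Q\subset B(c,d)$ and $w\le d$, a \textit{straight comb} is given by $g_j(z)=n^\top(z-c)+2d-jw$ with $N=\lceil4d/w\rceil+1$. It has zero tilt. For every mounting, the sensor can trace any given segment after a rotation, a forward move, and a second rotation. A straight tooth therefore costs at most $2\pi$ of rotation.

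\subsection{Field Estimation along a Scan}

Along a line or a unit circle, the third derivative of $F$ with respect to arc length is at most $M=M_3+3L+G$ in magnitude. To estimate $F$ within $\tau$ on an arc of length $\ell$, divide the arc into pieces of length at most $(\tau/M)^{1/3}$. On each piece, interpolate quadratically at the endpoints and the midpoint. This uses $O(1+\ell\tau^{-1/3})$ nodes. The interpolation error is below $\tau/2$, and errors at the nodes are amplified by at most $5/4$. Accuracy $\tau/4$ at the nodes therefore suffices.

At the $i$th node of the mission, the robot averages
\begin{equation}
1+\left\lceil32\sigma^2\tau^{-2}\log(4i^2/\delta)\right\rceil
\label{eq:samples}
\end{equation}
measurements. By Assumption~\ref{ass:noise}, the error of this average exceeds $\tau/4$ with conditional probability at most $\delta/(2i^2)$. Hence all nodes are accurate with probability at least $1-\delta$. \textit{The upper bounds below are proved on this event.}

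For the $l$th comb of the mission, we use $\tau=\eps w/(128l^2)$, where $w$ is its pitch. All applications of Lemma~\ref{lem:refine} together then increase the slope by at most $\eps/8$.

\begin{lemma}[First and last steps]\label{lem:ends}
For every mounting, a forward-driving robot can do each of the following with $O(1)$ rotation, $O(1)$ travel, and $O(\eps^{-1/3})$ nodes.

(a) Find an $(\eps/8)$-trap of diameter $O(1)$, using $\tau=\eps/20$.

(b) Given an $(\eps/4)$-trap at distance $O(1)$ with diameter at most $h:=\sqrt\eps/C_1$, stop at a point with $\|\nabla F(p)\|\le\eps$, using six nodes and $\tau=\eps h/C_1$. Here $C_1$ is a sufficiently large constant.
\end{lemma}

\begin{proof}
(a) Let $S_0=\{p_0\}$. For $j\ge1$, let $S_j$ be the boundary of the square centered at $p_0$ with half-side $2^j$. Estimate $F$ on $S_0,S_1,\dots$, and let the estimate attain its minimum $f_j$ over $S_j$ at $c_j$. Stop at the first $j$ with $f_{j+1}>f_j-3\tau$. On $S_{j+1}$ we then have $F(z)>F(c_j)-5\tau$ and $\|z-c_j\|\ge2$. So the open square bounded by $S_{j+1}$, with pivot $c_j$, is an $(\eps/8)$-trap.

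Suppose that the test fails for all indices up to some $j\ge1$. Then $F(c_{j+1})$ is less than both $F(p_0)$ and $\min_{S_j}F$. The negative gradient flow from $c_{j+1}$ stays in a compact set, so it converges to $p^\star$, and it cannot cross $S_j$. Hence $2^j\le D$, which bounds the number and the size of the squares.

(b) Fix six points of the unit disk that determine a quadratic polynomial, and scale them into $B(c,h)$. Measure there, and let $\hat F$ be the interpolating quadratic. Taylor's theorem gives $\|\nabla\hat F-\nabla F\|\le C(M_3h^2+\tau/h)\le\eps/4$ on $B(c,h)$. This disk contains a point with $\|\nabla F\|\le\eps/4$. The robot moves its center to a minimizer of $\|\nabla\hat F\|$ over the disk, where $\|\nabla F\|\le3\eps/4$.
\end{proof}

It remains to shrink a trap from diameter $O(1)$ to diameter $h$ with as little rotation as possible.

\section{Sweep-and-Return Strategy}\label{sec:strategy}

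\subsection{Sweeping a Trap}

In this subsection and the next, $\rho=1$, $\kappa>0$, and $\varsigma=\operatorname{sign}(\cos\psi)$.

\textbf{Sweep strategy:} Let $(Q,c)$ be a trap with $Q\subset B(c,d)$, and let $w\le d$. The robot starts with its arm pointing at $c$ and with $R_c=1+4\varsigma d$. It makes stops $j=0,\dots,N$, where $N=\lceil12d/w\rceil$. With $p^{(j)}$ the center at stop $j$, set
\begin{equation}
g_j(z)=\varsigma\big(\|z-p^{(j)}\|-1\big).
\label{eq:gj}
\end{equation}
At stop $j$, if $\Gamma_j$ is nonempty, the robot scans the shortest arc of its sensing circle that contains $\Gamma_j$. It then moves to the next stop by driving a distance $w/|\cos\psi|$ \textit{along its current heading}. When $R_c=1$, it pauses, turns the sensor to $c$, measures there, and turns back.\hfill$\blacktriangle$

For small $d$, the functions \eqref{eq:gj} form a comb. To see this, let $n$ be the initial arm direction. The total travel is $O(d)$, so the center stays within $O(d)$ of $c-n$. The arm is only turned toward points within $O(d)$ of $c$, so its direction stays within $O(d)$ of $n$. Thus $\beta_z=\psi+O(d)$ for all $z\in B(c,d)$ throughout the sweep. By \eqref{eq:range},
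\begin{equation*}
g_j-g_{j+1}=(1+O(d))w,\qquad\nabla g_j=\varsigma n+O(d).
\end{equation*}
Since $3d\le g_0\le5d$ on $B(c,d)$, all of \eqref{eq:comb} holds with pitch $w$, normal $\varsigma n$, and tilt $O(d)$. The sensor ends within $O(d)$ of $c$.

\subsection{Doubly Exponential Convergence}

The schedule is suggested by the following count. Sweeping an $a\times b$ trap with teeth parallel to its short side $b$ costs rotation of about $ab/w$. A pitch slightly above $ab$ is therefore almost free, and it leaves a trap of size about $b\times ab$. Only the return between sweeps is expensive. The logarithms of the side lengths then follow the Fibonacci recursion.

Fix $\zeta\in(0,1]$ and let $\tilde\eps=\eps^{\zeta/8}\le1/8$. With $w_0=1/e$, define
\begin{equation}
\boxed{w_k=\max\big\{8^{-k}e^{-\Phi^k},\ \tilde\eps\,w_{k-1}\big\}}
\label{eq:schedule}
\end{equation}
and $d_k=100\cdot2^kw_{k-1}$. The second term in \eqref{eq:schedule} serves only to limit the number of measurements.

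\textbf{Mission strategy:} Fix a large constant $k_0$. Find a trap by Lemma~\ref{lem:ends}(a), and refine it with two perpendicular straight combs of pitch $w_{k_0}$. Call the result $(Q_{k_0},c_{k_0})$. Place the sensor at $c_{k_0}$, with the arm along the normal $n_{k_0}$ of the second comb. For $k=k_0+1,k_0+2,\dots$, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:return} with $c=c_{k-1}$, $m=2^{-k}$, and $R'=1+4\varsigma d_{k-1}$. Let $n_k$ be the new arm direction.
\item Sweep $Q_{k-1}$ with $d=d_{k-1}$ and $w=w_k$. Obtain $(Q_k,c_k)$ from Lemma~\ref{lem:refine}.
\end{enumerate}
At the first index $K$ with $d_K\le h$, finish by Lemma~\ref{lem:ends}(b).\hfill$\blacktriangle$

\begin{theorem}[Sufficient rotation]\label{thm:upper}
Let Assumptions~\ref{ass:field} and~\ref{ass:noise} hold, with $\rho>0$ and $\kappa>0$. For small $\eps$, with probability at least $1-\delta$, this deterministic forward-driving strategy stops at a point with $\|\nabla F(p)\|\le\eps$ after rotation at most
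\begin{equation}
\kappa\log_\Phi\log(1/\eps)+O(1),
\end{equation}
travel $O(1)$, and $O(\eps^{-3-\zeta})$ measurements. The constants may depend on $\zeta$.
\end{theorem}

\begin{proof}
\textit{Schedule.} Since $\Phi^k-\Phi^{k-1}=\Phi^{k-2}$, we have $w_k/w_{k-1}=\max\{e^{-\Phi^{k-2}}/8,\tilde\eps\}$. The first term of \eqref{eq:schedule} is thus active up to an index $k_1=\log_\Phi\log(1/\eps)+O(1)$, and the second is active afterwards. Moreover,
\begin{equation}
\frac{w_{k-1}w_{k-2}}{w_k}\le8^{3-k}.
\label{eq:fib}
\end{equation}
For $k\le k_1+2$ this follows from $w_{k-2}=8^{2-k}e^{-\Phi^{k-2}}$. At each later step, the left side is multiplied by $\tilde\eps\le1/8$. For $k>k_1$ we have $d_{k+1}/d_k=2\tilde\eps\le\tilde\eps^{1/2}$, so $K\le k_1+O(1)$. Finally, $8^kw_k$ is nonincreasing. Taking $k_0$ large and then $\eps$ small therefore makes $4^kd_{k-2}$ as small as we wish for all $k>k_0$.

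\textit{Geometry.} We show by induction that $Q_k$ has diameter at most $d_k$ and satisfies \eqref{eq:slab} with normal $n_k$, pitch $w_k$, and tilt $O(d_{k-1})$. We also show that after step $k$ the sensor is within $O(d_{k-1})$ of $c_k$ and the arm direction is $n_k+O(d_{k-1})$. These statements hold for $k=k_0$.

Suppose that they hold for $k-1$. Lemma~\ref{lem:return} applies because $4^kd_{k-2}$ is small, and the angle between $n_{k-1}$ and $n_k$ lies in $[2^{-k-1},2^{-k+2}]$. The properties of the sweep and Lemma~\ref{lem:refine} give all statements except the diameter bound, with constants that do not depend on earlier steps. The diameter bound follows from \eqref{eq:cross}, applied to combs $k-1$ and $k$. Every trap has slope at most $\eps/4$, so Lemma~\ref{lem:ends}(b) gives the terminal accuracy.

\textit{Rotation.} Consider sweep $k$. If $i<j<l$, then $g_j<0$ on $\Gamma_i$ and $g_j>0$ on $\Gamma_l$. Since $\overline{Q_{k-1}}$ is connected, the nonempty teeth have consecutive indices. Any two points of $\Gamma_j\cup\Gamma_{j+1}$ satisfy \eqref{eq:slab} for comb $k$, because $0\le g_j\le2w_k$ there. They satisfy it for comb $k-1$ because they lie in $\overline{Q_{k-1}}$. By \eqref{eq:cross}, they are at most $d_k$ apart.

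Scanning one tooth and turning to the next therefore costs $O(d_k)$. Turning to the first tooth and measuring the pivot cost $O(d_{k-1})$. By \eqref{eq:fib}, the rotation of the whole sweep is
\begin{equation}
O\!\left(\frac{d_{k-1}d_k}{w_k}\right)=O(4^k8^{-k})=O(2^{-k}).
\label{eq:sweepcost}
\end{equation}
Including the return, step $k$ uses rotation at most $\kappa+O(2^{-k})$ and travel $O(2^{-k})$. The initial and final steps cost $O(1)$. Summing over $k\le K$ gives both bounds.

\textit{Measurements.} Let $\lesssim$ hide powers of $\log(1/\eps)$, and note that $2^K\lesssim1$. Sweep $k\le K$ has $\lesssim\tilde\eps^{-2}$ teeth, on arcs of length $\lesssim w_k/\tilde\eps$, and it uses $\tau\gtrsim\eps w_k$. Also $w_k\gtrsim\tilde\eps^2\sqrt\eps$, because $d_{k-1}>h$. The total number of nodes is polynomial in $1/\eps$. By \eqref{eq:samples}, the sweep takes
\begin{equation*}
\lesssim\tilde\eps^{-3}\big(1+w_k^{2/3}\eps^{-1/3}\big)(\eps w_k)^{-2}\lesssim\tilde\eps^{-7}\eps^{-3}
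\end{equation*}
measurements. The initial and final steps take $\lesssim\eps^{-3}$. The total is $O(\tilde\eps^{-8}\eps^{-3})$.
\end{proof}

By \eqref{eq:sweepcost}, all the circular scans of the mission together cover a bounded angle, however small $\eps$ is. The strategy does not use $D$ or $\Delta_0$, and $\eps$ is not limited by the sensor offset. The exponent $3$ in the measurement count is the classical one for locating the minimizer of a strongly convex function with third-order smoothness from noisy values \cite{polyak}.

The doubly logarithmic order also survives bounded accelerations. Suppose that a rest-to-rest rotation or move of size $x\le1$ takes time $O(\sqrt x)$. Use $w_k=64^{-k}e^{-\Lambda^k}$, where $\Lambda>1$ solves $\Lambda^2=\Lambda/2+1$. The geometry is unchanged, and sweep $k$ takes time $O(d_{k-1}\sqrt{d_k}/w_k)=O(2^{-k})$. The mission then takes time $O(\log\log(1/\eps))$.

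\subsection{Axle Sensors, Centered Sensors, and Reversing}

\begin{proposition}[The remaining robots]\label{prop:other}
Under Assumptions~\ref{ass:field} and~\ref{ass:noise}, $\Theta^\star(\eps)$ and $T^\star(\eps)$ are

(a) $O(\log(1/\eps))$ for a forward-driving robot with $\rho=0$;

(b) $O(1)$ for a robot that can reverse, for all $\rho$ and $\psi$;

(c) $O(1)$ for a forward-driving robot with $\rho>0$ and $\kappa=0$.
\end{proposition}

\begin{proof}
In each case we halve the diameter bound $d$ of the trap in successive rounds, between the two steps of Lemma~\ref{lem:ends}. For (a), a round uses two perpendicular straight combs of pitch $d/20$. It costs $O(1)$ rotation and $O(d)$ travel.

For (b) and (c), first use straight combs to reach $d=2^{-k_0}$ with $k_0$ a large constant, and place the sensor on the pivot. In round $k\ge k_0$, let $d=2^{-k}$, $m=k^{-4}$, and $w=md/200$. Use two combs of pitch $w$, each with $O(k^4)$ teeth and tilt $o(m)$, whose normals make an angle in $[m/2,4m]$. By \eqref{eq:cross}, they halve $d$. It suffices to realize these rounds with summable rotation and travel.

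(b) Use straight combs. Turning by $\alpha$, driving $\ell$, turning back, and reversing by $\ell\cos\alpha$ shifts the robot sideways by $\ell\sin\alpha$. A small change of pose of size $x$ thus costs $O(\sqrt x)$ rotation and travel. The change is $O(d)$ between teeth or to the pivot, and $O(m)$ between combs. Round $k$ costs $O(k^42^{-k/2}+k^{-2})$.

(c) Before tooth $j=0,\dots,\lceil6d/w\rceil$, apply Lemma~\ref{lem:return} with angle parameter $C\sqrt d$ and $R'=1+4d-jw$. Then scan the part of the sensing circle inside $B(c,d)$. As $\kappa=0$, this costs $O(\sqrt d)$. With $n^{(j)}$ the direction of $c-p^{(j)}$, the function $g_j(z)=\|z-p^{(j)}\|-1$ satisfies
\begin{equation*}
g_j(z)=4d-jw+(z-c)^\top n^{(j)}+O(d^2)
\end{equation*}
on $B(c,d)$, and $n^{(j+1)}-n^{(j)}=O(\sqrt d)$. Hence $g_j-g_{j+1}=w+O(d^{3/2})$, and we obtain a comb with tilt $O(k^4\sqrt d)=o(m)$. One more such maneuver, with $R'=1$, measures the pivot. Between the two combs, apply Lemma~\ref{lem:return} with angle parameter $m$. Round $k$ costs $O(k^42^{-k/2}+k^{-4})$.
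\end{proof}

\section{Limits of Forward-Driving Source Seeking}\label{sec:lower}

For the lower bounds, we take the noise to be zero and use only the following consequence of causality. If two fields agree near the sensor path that the first one produces up to time $t$, then the two runs, with the same seed, agree up to time $t$. The bounds thus hold even if the sensor reports $F$ and its derivatives continuously and exactly.

\subsection{Relocating the Source}

Call a smooth function $F$ a \textit{$\gamma$-bowl with source $q$} if it tends to infinity at infinity, its derivatives of orders one to three are bounded by $C_0\alpha$, and
\begin{equation}
\|\nabla F(z)\|\ge\gamma\min\{1,\|z-q\|\}^{11}\quad\text{for all }z.
\label{eq:bowl}
\end{equation}
Here $\gamma>0$, $C_0$ is a large absolute constant, and $\alpha$ is fixed by $C_0\alpha=\min\{G,L,M_3,\Delta_0/D\}$. A bowl with $\|q-p_0\|\le D$ satisfies Assumption~\ref{ass:field}. We say that $F$ is \textit{standard} on a set if $F(z)=\alpha\|z-q\|^{12}$ there.

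We start from the $\alpha$-bowl $\alpha f(\|z-q\|)$, where $f$ is smooth, $f(t)=t^{12}$ on $[0,1]$, $f'\ge1$ on $[1,\infty)$, and $f$ is affine on $[2,\infty)$. Its source is chosen at distance less than $D$ from $p_0$ and different from $p^{\rm s}(0)$.

\begin{lemma}[Relocation]\label{lem:relocate}
Let $F$ be a $\gamma$-bowl with source $q$. Let $A$ be compact, let $q'\in A$, and let $0<r^4\le\mu\le r\le1$. Let $U$ be the closed $\mu$-neighborhood of $A+[0,1](q-q')$. Suppose that $U\subset B(q,r)$ and that $F$ is standard on $U$. Then there is a $\gamma(\mu/(Cr))^{24}$-bowl with source $q'$ that is standard on $A$ and equals $F$ outside $U$.
\end{lemma}

\begin{proof}
Let $e=q-q'$ and $\bar u=1+\mu/(4r)$. Define
\begin{equation*}
\chi_0(z)=\max\Big\{1-\tfrac{u}{\bar u}:u\in[0,\bar u],\ \operatorname{dist}(z-ue,A)\le\tfrac\mu4\Big\},
\end{equation*}
with value zero if no such $u$ exists. Then $\chi_0(z+ue)\ge\chi_0(z)-u/\bar u$ for $u\ge0$. Let $\chi$ be a mollification of $\chi_0$ at radius $\mu/4$. It equals one on $A$, is supported in the interior of $U$, and satisfies
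\begin{equation*}
\|D^j\chi\|\le C\mu^{-j},\qquad1+e^\top\nabla\chi\ge1-\frac1{\bar u}\ge\frac{\mu}{5r}.
\end{equation*}

The map $\Psi(z)=z+\chi(z)e$ is increasing on each line parallel to $e$, has positive Jacobian $1+e^\top\nabla\chi$, and is the identity outside $U$. It is therefore a diffeomorphism of $\R^2$ that maps $U$ onto itself. It satisfies $\|D^j\Psi\|\le Cr\mu^{-j}$ for $j=1,2,3$, and $\|(D\Psi)^{-1}\|\le E:=C(r/\mu)^2$.

Set $F'=F\circ\Psi$. On $U$ we have $F'=\alpha\|\Psi-q\|^{12}$, so the chain rule gives $\|D^jF'\|\le C\alpha r^{12}\mu^{-j}\le C_0\alpha$. On $A$ we have $\Psi(z)-q=z-q'$. Finally, $\|\nabla F'(z)\|\ge\|\nabla F(\Psi(z))\|/E$ and $\|\Psi(z)-q\|\ge\|z-q'\|/E$. This gives \eqref{eq:bowl} for $F'$ with constant $\gamma E^{-12}$.
\end{proof}

\subsection{One Encounter with an Unvisited Ellipse}

Let the robot be forward-driving with $\rho=1$ and $\kappa>0$, and let $\varsigma=\operatorname{sign}(\cos\psi)$. Let $P$ be a closed filled ellipse with center $q$ and semi-axes $a\ge b$, and let $0<\eta\le\kappa/8$. The notation $o(\cdot)$ refers to the regime
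\begin{equation}
a\to0,\qquad a^2/(\eta b)\to0.
\label{eq:regime}
\end{equation}
Suppose that in some run the sensor starts outside $P$ and first meets it at time $t_0$. Put
\begin{equation*}
g_t(z)=\varsigma(R_z(t)-1),\qquad n=\varsigma\varphi(\theta(t_0)+\psi).
\end{equation*}
Write the points of $P$ as $z=q+xe_1+ye_2$ with $x^2+y^2\le1$, where $e_1,e_2$ are conjugate semi-diameters, $e_1\perp n$, and $H:=n^\top e_2>0$. With $W=\|e_1\|$, we have $WH=ab$ and $W,H\in[b,a]$. A displacement of length $\ell$ changes $(x,y)$ by at most $\ell/b$.

Let $\bar t\ge t_0$ be the first time at which one of the following holds:
\begin{itemize}
\item[] (E1) $g_t(q)\le H/4$;
\item[] (E2) $\Theta[t_0,t]\ge\kappa$;
\item[] (E3) $|\beta_q(t)-\pi/2|\le\eta$.
\end{itemize}
If none ever holds, $\bar t$ is the end of the run, possibly infinite.

\begin{lemma}[Encounter]\label{lem:encounter}
In the regime \eqref{eq:regime}, the following hold for $t\in[t_0,\bar t]$ and $z\in P$.

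(a) The speed satisfies $v\le C|\dot g_t(q)|/\eta$, the center travels $O(a/\eta)$ in total, and
\begin{equation}
\begin{gathered}
\dot g_t(z)=(1+o(1))\dot g_t(q)\le0,\\
\nabla g_t(z)=n+O(a/\eta),\\
g_t(z)=g_t(q)+yH+o(b).
\end{gathered}
\label{eq:front}
\end{equation}

(b) If $g_t(z)>0$, the sensor has not visited $z$ up to time $t$.

(c) Suppose that $g_t(z)<0$, or that (E2) or (E3) holds at $t$. If any forward continuation of the motion from time $t$ brings the sensor to $z$ at a time $t_1$, then
\begin{equation}
\Theta[t_0,t_1]\ge\kappa-2\eta-O(\sqrt a).
\label{eq:price}
\end{equation}
\end{lemma}

\begin{proof}
At $t_0$ we have $g_{t_0}(q)=O(a)$ and $\beta_q=\psi+O(a)$. Up to $\bar t$, continuity gives $\varsigma\cos\beta_q\ge\sin\eta$. By \eqref{eq:range}, $\dot g_t(q)\le-v\sin\eta$, and (E1) keeps $g_t(q)=O(a)$. This bounds the speed and the travel. The first line of \eqref{eq:front} follows from \eqref{eq:range} and $\beta_z=\beta_q+O(a)$. The second follows from the travel bound, and the third from the second and \eqref{eq:regime}. Part (b) holds because the sensor always lies on $\{g_t=0\}$ and $g_t(z)$ is nonincreasing.

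Part (c) is immediate under (E2). In the other cases, note that at the times $t_0$, $t$, and $t_1$ the range of $z$ is $1+O(a)$ and $\cos\beta_z$ has sign $\varsigma$. Write $\beta=\beta_z(t)$. Lemma~\ref{lem:turn}(b) gives
\begin{equation*}
\min\{\Theta[t_0,t],\Theta[t,t_1]\}\ge|\beta-\psi|-O(\sqrt a).
\end{equation*}
Under (E3), $|\beta-\psi|\ge\kappa/2-\eta-O(a)$, and \eqref{eq:price} follows. If $g_t(z)<0$, Lemma~\ref{lem:turn}(a) gives $\Theta[t,t_1]\ge|\pi-\beta-\psi|$. Then \eqref{eq:price} follows from $|\beta-\psi|+|\pi-\beta-\psi|\ge\kappa$.
\end{proof}

\subsection{Deterministic Strategies}

We now show that a sweep of an $a\times b$ ellipse with rotation at most $\pi$ must leave a gap of size about $b\times ab$, and that the source can be moved into this gap.

\begin{theorem}[Minimum rotation and time]\label{thm:main}
Under Assumptions~\ref{ass:field} and~\ref{ass:noise}, a forward-driving robot with $\rho>0$ satisfies
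\begin{equation}
\boxed{\Theta^\star(\eps)=\kappa\log_\Phi\log(1/\eps)+O(1)}
\label{eq:main}
\end{equation}
and $\bar\omega T^\star(\eps)=\Theta^\star(\eps)+O(1)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:other}(c), with all motions made at full speed. Since $\bar\omega T^\star\ge\Theta^\star$, it remains to bound $\Theta^\star$ from below when $\kappa>0$. Fix a deterministic strategy that meets some budget. With zero noise, it succeeds on every admissible field.

Let $a_k=10^3e^{-\Phi^k}$, $b_k=10^5e^{-\Phi^{k+1}}$, and $\eta_k=2^{-k}$. Then
\begin{equation}
a_{k+1}=\frac{b_k}{100},\qquad b_{k+1}=\frac{a_kb_k}{1000}.
\end{equation}
Moreover, $b_k=o(a_k)$, and \eqref{eq:regime} holds as $k\to\infty$ because $\Phi<2$.

Starting at a large constant index $k_0$ from the initial bowl, we construct $\gamma_k$-bowls $F_k$ and nested ellipses $P_k$. The ellipse $P_k$ has semi-axes $a_k,b_k$ and is centered at the source of $F_k$, and $F_k$ is standard on it. Let $t_k$ be the first time the sensor meets $P_k$ in the run on $F_k$, with $t_k=\infty$ if it never does.

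\textit{Claim.} If $t_k<\infty$, we can choose $F_{k+1}$ and $P_{k+1}$ so that the runs on $F_k$ and $F_{k+1}$ agree up to $t_k$, $t_{k+1}>t_k$, and $\gamma_{k+1}\ge\gamma_ka_k^C$. If $t_{k+1}<\infty$, the run on $F_{k+1}$ also satisfies
\begin{equation}
\Theta[t_k,t_{k+1}]\ge\kappa-3\cdot2^{-k}.
\label{eq:stage}
\end{equation}

To prove the claim, apply Lemma~\ref{lem:encounter} to $P=P_k$ and the run on $F_k$, and drop the index $k$ from $a,b,\eta$. Each relocation below uses $A=P_{k+1}$, $r=a$, and $\mu=ab/1000\ge a^4$, which gives the bound on $\gamma_{k+1}$. In each case, \eqref{eq:stage} will follow from Lemma~\ref{lem:encounter}(c), applied to the first point of $P_{k+1}$ that the sensor visits.

\textit{Case 1: $g_{t_k}(q)\le H/2$.} Center $P_{k+1}$ at $q'=q-\frac34e_2$, with any orientation, and relocate the source to $q'$. The set $U$ lies in the interior of $P$, so the runs agree up to $t_k$. By \eqref{eq:front}, $g_{t_k}<0$ on $P_{k+1}$, as required.

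\textit{Case 2: $g_{t_k}(q)>H/2$, and (E1) does not occur by $\bar t$.} Keep the field and center $P_{k+1}$ at $q$. Then $g_t>0$ on $P_{k+1}$ up to $\bar t$, so this ellipse is not visited by then. Either the run ends without visiting it, or (E2) or (E3) holds at $\bar t$, as required.

\textit{Case 3: $g_{t_k}(q)>H/2$, and (E1) occurs at $\bar t$.} Let $w=ab/100$ and $J=\lfloor H/(4w)\rfloor$. For $0\le j\le J$, let $u_j\le\bar t$ be the first time after $t_k$ at which $g_t(q)=H/2-jw$. Write $g^j=g_{u_j}$. By \eqref{eq:front},
\begin{equation}
g^j-g^{j+1}=(1+o(1))w\quad\text{on }P.
\label{eq:spacing}
\end{equation}

Suppose that during $[u_j,u_{j+1}]$ the sensor visits points $z,z'\in P$ with coordinates $x\ge1/4$ and $x'\le-1/4$. At both points, $0\le g^j\le2w$. Hence $H|y-y'|\le2w+O(a^2/\eta)=o(b)$, and
\begin{equation*}
|y-y'|\,\|e_2\|=o(ab/H)=o(W).
\end{equation*}
It follows that $\|z-z'\|\ge W/2-o(W)$. The center moves only $O(w/\eta)=o(W)$ in this interval, so the robot rotates by at least $W/5$. If this happened for every $j<J$, the rotation would be at least
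\begin{equation*}
\frac{JW}{5}=(1-o(1))\frac{HW}{20w}=5-o(1).
\end{equation*}
This contradicts $\Theta[t_k,\bar t]\le\kappa\le\pi$.

After changing the sign of $e_1$ if necessary, there is thus a $j<J$ such that the sensor avoids $P\cap\{x\ge1/4\}$ during $[u_j,u_{j+1}]$. By Lemma~\ref{lem:encounter}(b), the set
\begin{equation*}
V=P\cap\big(\{g^{j+1}>0\}\cup\{g^j>0,\ x\ge1/4\}\big)
\end{equation*}
is unvisited up to time $u_{j+1}$.

Choose $q'$ with $x=1/2$ and $g^j(q')=w/2$. Since $H/4\le g^j(q)\le H/2$, \eqref{eq:front} shows that such a point exists and has $y\in[-1/2-o(1),-1/4+o(1)]$. Center $P_{k+1}$ at $q'$, with its short semi-axis $b_{k+1}=w/10$ along $\nabla g^j(q')$. Note that $\mu=w/10$ and $b^2=o(w)$. By Taylor's theorem,
\begin{equation}
w/4<g^j<3w/4
\label{eq:gap}
\end{equation}
on the closed $\mu$-neighborhood of $P_{k+1}$.

We check that the set $U$ of Lemma~\ref{lem:relocate} lies in $V$. Its points have the form $z+u(q-q')$, with $z$ in this neighborhood and $u\in[0,1]$. They are within $b/50$ of the segment from $q'$ to $q$, and hence lie in $P$. By \eqref{eq:front}, $g^j$ increases with $u$ at a rate of at least $H/5$. For $u\le1/4$, we therefore have $g^j>0$ and $x\ge3/8-1/50$. For $u\ge1/4$, we have $g^j\ge H/20>2w$, so $g^{j+1}>0$. Thus $U\subset V$.

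Relocate the source to $q'$. The runs agree up to $u_{j+1}$, and $P_{k+1}$ is unvisited at that time. By \eqref{eq:spacing} and \eqref{eq:gap}, $g^{j+1}<0$ on $P_{k+1}$. This proves the claim.

\textit{Conclusion.} The claim gives $\gamma_kb_k^{11}\ge e^{-C\Phi^k}$. Suppose that $t_k=\infty$. Relocate the source of $F_k$ to each of two opposite points at distance $b_k/2$ from it, with $A$ a single point, $r=b_k$, and $\mu=b_k/4$. The two new fields differ from $F_k$ only inside $P_k$, so the robot stops at the same point on both. This point is at least $b_k/2$ away from one of the two sources. By \eqref{eq:bowl}, success on both fields requires $\eps\ge e^{-C'\Phi^k}$ for a constant $C'$.

Hence $t_k<\infty$ for all $k$ up to some $K=\log_\Phi\log(1/\eps)-O(1)$. For each $k\le K$, the run on $F_K$ agrees with the run on $F_k$ up to $t_k$. Summing \eqref{eq:stage} shows that its rotation is at least $\kappa(K-k_0)-6$.
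\end{proof}

For $\kappa>0$, Theorem~\ref{thm:main} can also be read as a limit on the rate of convergence. The best tolerance $\eps(T)$ that a deterministic strategy can guarantee within time $T$ has $\log(1/\eps(T))$ of exact order $\Phi^{\bar\omega T/\kappa}$. Doubly exponential convergence is thus optimal. No fixed time suffices for all tolerances and all admissible fields.

\subsection{Randomized Strategies and Centered Sensors}

The field in the preceding proof depends on the strategy. A random field shows that the orders do not depend on this feature.

\begin{theorem}[Randomized strategies]\label{thm:random}
Under Assumptions~\ref{ass:field} and~\ref{ass:noise}, for small $\eps$, every rotation budget met by a randomized forward-driving strategy is at least

(a) $C^{-1}\log\log(1/\eps)$ if $\rho>0$ and $\kappa>0$;

(b) $C^{-1}\log(1/\eps)$ if $\rho=0$.
\end{theorem}

\begin{proof}
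Let $r_0$ be a small constant. Set $r_{k+1}=r_k^3$ in (a) and $r_{k+1}=r_k/100$ in (b). Let $F_0$ be the initial bowl, with source $q_0$. Given $q_k$, draw $q_{k+1}$ uniformly from $B(q_k,r_k/2)$. Write $P_k=B(q_k,r_k)$, and obtain $F_{k+1}$ from Lemma~\ref{lem:relocate} with $A=P_{k+1}$, $r=r_k$, and $\mu=r_{k+1}$. The set $U$ is the $2\mu$-neighborhood of the segment from $q_{k+1}$ to $q_k$, and it lies in the interior of $P_k$.

Fix the seed, and let $t_k$ be the first time the sensor meets $P_k$ in the run on $F_k$. Up to $t_k$, the run is the same on all later fields. Call level $k$ \textit{costly} if $t_{k+1}=\infty$ or $\Theta[t_k,t_{k+1}]\ge\theta_*$, where $\theta_*=\kappa/2$ in (a) and $\theta_*=1/100$ in (b). We claim that, given $q_0,\dots,q_k$, level $k$ is costly with probability at least $1/10$. We may assume $t_k<\infty$. Write $q=q_k$ and $q'=q_{k+1}$.

In (b), a level that is not costly has $q'$ within $3r/100$ of the robot's heading line at time $t_k$. This has probability less than $1/10$.

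In (a), apply Lemma~\ref{lem:encounter} to the run on $F_k$, with $a=b=r$ and $\eta=\kappa/8$. The sensor path on $[t_k,\bar t]$ does not depend on $q'$ and has length at most $\pi+O(r)$. Its $10\mu$-neighborhood has area $O(r^3)$. The cap $\{y\le-1/3\}$ occupies a fraction greater than $0.109$ of $B(q,r/2)$. With probability at least $1/10$, therefore, $q'$ lies in this cap and is more than $10\mu$ away from the path. Assume that this is so.

Let $t'$ be the first time in $[t_k,\bar t]$ with $g_t(q')\le-2\mu$, or $t'=\bar t$ if there is none. The sensor does not meet $U$ up to $t'$. This is clear if $t'=t_k$. Otherwise $g_t(q')\ge-2\mu$ on $[t_k,t']$. By \eqref{eq:front}, $g_t$ increases from $q'$ toward $q$ at a rate of at least $1/2$ per unit length. Any point of $U$ with $g_t=0$ is then within $10\mu$ of $q'$, and so it is not on the path.

Hence the runs on $F_k$ and $F_{k+1}$ agree up to $t'$, and $P_{k+1}$ is not visited by then. If $g_{t'}(q')\le-2\mu$, then $g_{t'}<0$ on $P_{k+1}$. If not, then $g_t(q)\ge r/3-o(r)$ up to $\bar t$, so either (E2) or (E3) occurs or the run ends. In every case, Lemma~\ref{lem:encounter}(c) or the end of the run makes the level costly. This proves the claim.

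The number of costly levels among the first $K$ thus dominates a binomial variable with parameters $K$ and $1/10$. It is at least $K/20$ with probability $1-o(1)$. When this holds and $t_K<\infty$, the run on $F_{K+1}$ has rotation at least $\theta_*K/20$.

When $t_K=\infty$, the run on $F_{K+1}$ does not depend on $q_{K+1}$. If $\eps<\gamma_{K+1}r_{K+1}^{11}$, then by \eqref{eq:bowl} it succeeds only by stopping within $r_{K+1}$ of $q_{K+1}$. This has probability at most $4(r_{K+1}/r_K)^2\le1/100$.

By Lemma~\ref{lem:relocate}, $\log(1/(\gamma_{K+1}r_{K+1}^{11}))$ is $O(3^K)$ in (a) and $O(K)$ in (b). We may therefore take $K$ of order $\log\log(1/\eps)$ and $\log(1/\eps)$, respectively. Averaged over the seed and the field, the probability of success with rotation below $\theta_*K/20$ is less than $1/2$. It is then less than $1-\delta$ for some fixed field.
\end{proof}

Noise that is independent of the field, such as Gaussian noise, can be included in the seed, so it cannot be used to avoid these bounds. Theorems~\ref{thm:main} and~\ref{thm:random} and Proposition~\ref{prop:other} give all entries of Table~\ref{tab:summary}, and the same entries for $\bar\omega T^\star(\eps)$.

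\section{Conclusion}\label{sec:conclusion}

This paper determined the rotation that a unicycle needs to find an approximately stationary point of a smooth field with one source at bounded distance. For deterministic forward driving with an offset sensor, the worst-case amount is $\kappa\log_\Phi\log(1/\eps)$ up to an additive constant. The scans themselves need only a bounded angle. The growing part is spent on returning to points that the sensing circle has passed, and it disappears if the sensor is offset along the axle or the robot can reverse. The results are asymptotic, and we have not optimized the constants. The strategies rely on exact motion, the time bounds do not count the duration of measurements, and the lower bounds use fields that are flat at the source. The leading constants for randomized strategies and for a centered sensor remain open.

\end{document}
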